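# On Calibration Error of Forecasting Algorithms with Finitely Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

No deterministic forecaster is calibrated on all sequences, and the usual remedy is to randomize at every step. We determine what a forecaster can achieve by tossing $r$ coins once, before the first step, when the outcomes do not depend on these tosses. For any compact set of outcomes in $\mathbb R^d$ and any norm, the optimal asymptotic expected calibration error lies between $\beta_K/K$ and $2\beta_K/K$, where $K=2^r$ and $\beta_K$ is a vector balancing constant. For binary outcomes the error is exactly $2^{-r-1}$. For an alphabet of $d$ letters and the $\ell_1$ norm, its order is given by Spencer's discrepancy bound. For the Euclidean norm it is of order $2^{-r}$ whatever the number of letters; this statement is equivalent to the Komlós conjecture, recently proved by Guo, Fang and Lu. We also find the exact optimal quadratic calibration score, and we prove a derandomization theorem, optimal up to a constant factor, for finite sequential games in which each move of the forecaster has a bounded effect on the loss.

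*Key words:* Universal prediction, Randomized prediction, Calibration, Derandomization, Discrepancy, Vector balancing

## 1 Introduction

Probability forecasts are calibrated if they agree with the observed frequencies (Dawid [8]). We collect the steps at which a given forecast was issued and compare the average outcome at these steps with the forecast. The calibration error is the mean size of the difference.

Oakes [21] observed that every deterministic forecaster has a large error on some binary sequence. It suffices to choose, at each step, the outcome that the forecaster considers less likely. Foster and Vohra [12] proved that a forecaster who randomizes can make the error tend to zero on every sequence.

These two results leave open how much randomness is needed. Kakade and Foster [15] showed that it is enough to round a deterministic forecast at random with a small precision $\Delta$. V'yugin [26] proved that such rounding leaves an error of order $\Delta$, even on a sequence that is generated in advance by a probabilistic algorithm. But $\Delta$ measures only the size of the random perturbation, and a rounding algorithm consumes new random bits at every step.

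In this paper we count the random bits themselves. As in the main theorem of [26], the sequence of outcomes may depend on the forecasting algorithm but not on its coin tosses. An algorithm that uses $r$ random bits in total is a uniform choice among $K=2^r$ deterministic forecasters, which we call a *team*. The problem is to find how large a total error a single sequence can inflict on a well designed team.

Our main result, Theorem 2, says that asymptotically this total equals a vector balancing constant up to a factor of two. For binary outcomes the total is exactly $1/2$ for every $K$. Thus an adversary can do no more harm to the whole team than Oakes' sequence does to one forecaster, and six coin tosses give an expected asymptotic error below $0.01$ on every binary sequence.

For an alphabet of $d$ letters, a fixed small error in the $\ell_1$ norm costs $\log_2\log_2 d+O(1)$ bits. An error $\epsilon$ in the Euclidean norm costs $\log_2(1/\epsilon)+O(1)$ bits, uniformly in $d$. We deduce the last statement from the Komlós conjecture, now a theorem of Guo, Fang and Lu [13], and show that it implies the conjecture in turn.

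Section 2 describes the setting and related work. Section 3 collects the facts about vector balancing that we use. In Section 4 we extend Oakes' example to teams. Section 5 states the matching upper bound and its consequences, followed by results on the quadratic score, on finite horizons and on computable teams. These are proved in Section 6. Two auxiliary propositions are proved in Appendix A.

## 2 Forecasting with finitely many random bits

Let $X\subset\mathbb R^d$ be a nonempty compact set of outcomes. Its convex hull $Y$ is the set of forecasts. We fix a norm $\|\cdot\|$ and denote by
$$B=\{u:\langle u,z\rangle\le\|z\|\text{ for all }z\}$$
the unit ball of the dual norm. The Euclidean length is written $|\cdot|$.

In the *binary case*, $X=\{0,1\}\subset\mathbb R$ and the norm is the absolute value. An *alphabet of $d$ letters*, $d\ge2$, is the set $X=\{e_1,\dots,e_d\}$ of coordinate vectors; then $Y$ is the set of probability distributions on the letters.

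A *deterministic forecasting system* is a function $f$ from finite sequences of outcomes to $Y$. On a sequence $\omega=\omega_1\omega_2\dots$ it issues the forecasts $p_i=f(\omega_1\dots\omega_{i-1})$. Suppose that the forecast $p$ is issued $n_p>0$ times in the first $n$ steps, and that $\bar\omega_p$ is the average outcome at these steps. The *calibration error* and the *quadratic calibration score* are
$$\mathrm{cal}_n(f,\omega)=\sum_p\frac{n_p}{n}\|\bar\omega_p-p\|,\qquad \mathrm{cal}^{(2)}_n(f,\omega)=\sum_p\frac{n_p}{n}|\bar\omega_p-p|^2 .$$
In the binary case, $\mathrm{cal}_n$ bounds the error $\frac1n|\sum_{i\le n}I(p_i)(\omega_i-p_i)|$ of [26] for all intervals $I$ simultaneously.

Maximizing separately for each $p$, we obtain
$$n\,\mathrm{cal}_n(f,\omega)=\max_{S:Y\to B}\ \sum_{i=1}^n\langle S(p_i),\omega_i-p_i\rangle, \tag{1}$$
$$n\,\mathrm{cal}^{(2)}_n(f,\omega)=\max_{S:Y\to\mathbb R^d}\ \sum_{i=1}^n\big(2\langle S(p_i),\omega_i-p_i\rangle-|S(p_i)|^2\big). \tag{2}$$

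A *team* is a tuple $f_1,\dots,f_K$ of deterministic forecasting systems. Define
$$T_K(n)=\inf_{f_1,\dots,f_K}\ \sup_\omega\ \sum_{k=1}^K n\,\mathrm{cal}_n(f_k,\omega),\qquad V_K=\lim_{n\to\infty}\frac{T_K(n)}n .$$
The number $V_K^{(2)}$ is defined in the same way from the quadratic score. For $K=2^r$, the ratio $V_K/K$ is the least asymptotic expected error that can be guaranteed on all individual sequences with $r$ random bits.

The following proposition shows that neither the horizon nor the size of the team has to be known in advance.

**Proposition 1** *The limit $V_K$ exists, and $T_K(n)\ge nV_K$ for all $n$. Moreover:*

*(i) Some team satisfies $\limsup_n\sup_\omega\sum_{k\le K}\mathrm{cal}_n(f_k,\omega)\le V_K$.*

*(ii) If $V_K\le V$ for all $K$, then a single infinite sequence of systems $f_1,f_2,\dots$ satisfies $\limsup_n\sup_\omega\sum_{k\le K}\mathrm{cal}_n(f_k,\omega)\le V$ for every $K$.*

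*The same assertions hold for the quadratic score.*

The coin tosses must be hidden from the adversary. An adversary who sees the past forecasts can apply Oakes' rule to any member of the team consistent with them, and will mispredict the forecast at most $K-1$ times.

Algorithms that use a bounded number of random bits are called *barely random* in competitive analysis (Reingold, Westbrook and Sleator [23]). Cosson and Massoulié [7] treated them as teams of deterministic agents for metrical task systems. The standard way to obtain a small team is to sample its members independently, as in Newman [18]. For calibration over $d$ letters this gives a bound of order $\sqrt{K\log d}$ on the total error, which grows with $K$.

Other ways of avoiding randomization change the problem. Kakade and Foster [15] and Foster and Hart [10] use continuous tests. Gupta and Ramdas [14] allow two nearby forecasts. Noarov and Roth [20] construct deterministic predictors from independent samples. The optimal exponent for binary calibration with unlimited randomness was recently characterized by Noarov [19] and Zou [28]. To our knowledge, the optimal error for a given total number of random bits has not been determined before.

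## 3 Vector balancing

For a compact symmetric convex set $B$ and a seminorm $N$, the classical *vector balancing constant* is
$$b_M(B,N)=\max_{z_1,\dots,z_M\in B}\ \min_{s\in\{-1,1\}^M}N\Big(\sum_{i=1}^M s_iz_i\Big).$$
Put
$$g(K,d)=\sqrt{m\ln(ed/m)},\quad\text{where } m=\min\{K,d\},\qquad \sigma(K,d)=\min\{K,g(K,d)\}.$$
The function $g$ is nondecreasing in $K$, satisfies $g(2K,d)\le\sqrt2\,g(K,d)$, and equals $\sqrt d$ for $K\ge d$.

Below, $c_0$ and $C$ denote positive absolute constants, which may change from one statement to another. We use two theorems of discrepancy theory.

**Proposition 2** *(i) (Spencer [24]) For all $M$ and $d$, $\ b_M([-1,1]^d,\|\cdot\|_\infty)\le Cg(M,d)$.*

*(ii) (Guo, Fang and Lu [13]) If $B$ is the Euclidean unit ball of any dimension, then $b_M(B,\|\cdot\|_\infty)\le\kappa$ for all $M$, where $\kappa=3\sqrt{2\pi}$.*

The existence of an absolute constant in (ii) is the Komlós conjecture.

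We need to select one vector from each of several sets. This "colorful" problem goes back to Bárány and Grinberg [4]. It reduces to the choice of signs by the halving method of Lovász, Spencer and Vesztergombi [17]; see Bansal et al. [3] and Ambrus and Bozzai [2]. The following version keeps track of the number of sets.

**Proposition 3** *Let $U_1,\dots,U_K$ be finite subsets of $B$, and let $x_k\in\operatorname{conv}U_k$. Then there are $u_k\in U_k$ such that*
$$N\Big(\sum_{k=1}^K(u_k-x_k)\Big)\le\sum_{j=0}^\infty2^{-j}\,b_{2^jK}(B,N).$$
*For $N=\|\cdot\|_\infty$, the left side can be made at most $2\kappa$ if $B$ is the Euclidean unit ball, and at most $C\sigma(K,d)$ if $B=[-1,1]^d$.*

We now define the constants attached to a forecasting problem, so $B$ is again the dual unit ball. For $c\in Y$ let
$$h_c(w)=\max_{y\in Y}\langle w,y-c\rangle .$$
The maximum is attained at a point of $X$. The *balancing constant* of the problem is
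$$\beta_K=\sup\ \min_{u_k\in U_k}h_c\Big(\sum_{k=1}^Ku_k\Big),$$
where the supremum is over $c\in Y$ and finite sets $U_1,\dots,U_K\subset B$ with $0\in\operatorname{conv}U_k$ for all $k$. The sets $U_k=\{z_k,-z_k\}$ correspond to the choice of signs.

We also use the variant
$$\lambda_K=\sup\ \min_{u_k\in U_k}h_c\Big(\sum_{k=1}^K(u_k-x_k)\Big),$$
where the supremum is over $c\in Y$, finite sets $U_k\subset B$ and points $x_k\in\operatorname{conv}U_k$. The set $(U_k-x_k)/2$ lies in $B$ and has $0$ in its convex hull. Therefore
$$\beta_K\le\lambda_K\le2\beta_K. \tag{3}$$

## 4 Oakes' example for a team

Formula (1) expresses the calibration error as the gain of a betting strategy. Following the game-theoretic approach of Vovk, Takemura and Shafer [25], we assign a Skeptic to each member of the team.

FOR $i=1,2,\dots$
 Skeptic $k$ announces a function $S_{k,i}:Y\to B$, for $k=1,\dots,K$.
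 The team announces forecasts $p_{1,i},\dots,p_{K,i}\in Y$.
 Reality announces $\omega_i\in X$.
 Skeptic $k$ gains $\langle S_{k,i}(p_{k,i}),\omega_i-p_{k,i}\rangle$.
ENDFOR

Reality sees all $K$ forecasts, but must answer them with one outcome. Her power depends on whether the stakes of the Skeptics can be made to cancel.

**Theorem 1** *For every team $f_1,\dots,f_K$ and every $\beta<\beta_K$ there is a sequence $\omega$ such that $\sum_k\mathrm{cal}_n(f_k,\omega)\ge\beta$ for all $n$. In particular, $V_K\ge\beta_K$.*

*Proof.* Choose $c$ and $U_1,\dots,U_K$ as in the definition of $\beta_K$, so that $h_c(\sum_ku_k)\ge\beta$ for every selection. Since $0\in\operatorname{conv}U_k$, for each $p\in Y$ there is a vector $S_k(p)\in U_k$ with $\langle S_k(p),c-p\rangle\ge0$. Skeptic $k$ announces this function $S_k$ at every step.

Put $w_i=\sum_kS_k(p_{k,i})$. Reality chooses $\omega_i\in X$ with $\langle w_i,\omega_i-c\rangle=h_c(w_i)$. Then
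$$\sum_k\langle S_k(p_{k,i}),\omega_i-p_{k,i}\rangle=h_c(w_i)+\sum_k\langle S_k(p_{k,i}),c-p_{k,i}\rangle\ge\beta .$$
Summing over $i\le n$ and applying (1) to each member proves the theorem. △

Oakes' sequence is the binary case with $K=1$, $c=1/2$ and $U_1=\{-1,1\}$.

## 5 Tight bounds of calibration error

The main result of the paper is that the obstacle found in Theorem 1 is the only one, up to a factor of two.

**Theorem 2** *For every nonempty compact set of outcomes in $\mathbb R^d$, every norm and every $K$,*
$$\beta_K\le V_K\le\lambda_K\le2\beta_K .$$

The team constructed in the proof is a rounding procedure in the sense of [15]: at each step its members round one common deterministic forecast to nearby points of a grid. The directions of rounding are chosen jointly, by solving a balancing problem. The randomized forecaster simulates the whole team and announces the forecasts of the member selected by the coins.

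We next evaluate $V_K$ in the principal cases.

**Theorem 3** *The following hold for every $K\ge1$.*

*(i) If $Y$ is a Euclidean ball of radius $\rho$ in $\mathbb R^d$ and the norm is Euclidean, then $V_K=\rho\sqrt{\min\{K,d\}}$. In particular, $V_K=1/2$ in the binary case.*

*(ii) For an alphabet of $d$ letters and the $\ell_1$ norm, $\ c_0\,\sigma(K,d)\le V_K\le C\sigma(K,d)$.*

*(iii) For an alphabet of $d$ letters and the Euclidean norm, $\ 1/\sqrt2\le V_K\le4\kappa<31$.*

*(iv) Conversely, any $K$ vectors in the Euclidean unit ball of $\mathbb R^d$ have a signed sum of maximum norm at most $\sqrt2\,V_K$, where $V_K$ refers to $2d$ letters and the Euclidean norm.*

Part (iii) uses only the existence of the constant $\kappa$, apart from its numerical value. Together with (iv), it shows that the boundedness of the total Euclidean error, over all team sizes and all finite alphabets, is equivalent to the Komlós conjecture.

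**Corollary 1** *Consider an alphabet of $d$ letters, and let $\epsilon>0$ be smaller than a suitable absolute constant. The least number of random bits that guarantees an asymptotic expected error at most $\epsilon$ on all individual sequences is $\log_2K^*+O(1)$, where*

| Norm | Range | $K^*$ |
|---|---|---|
| Euclidean | all $d$ | $1/\epsilon$ |
| $\ell_1$ | $d\le\epsilon^{-2}$ | $\sqrt d/\epsilon$ |
| $\ell_1$ | $d\ge\epsilon^{-2}$ | $\epsilon^{-2}\ln(ed\epsilon^2)$ |

*Proof.* The first line follows from (iii). In the other two, $g(K^*,d)/K^*$ is of order $\epsilon$. Doubling $K$ divides $g(K,d)/K$ by a factor between $\sqrt2$ and $2$. It remains to apply (ii), since $\sigma(K,d)/K=\min\{1,g(K,d)/K\}$. △

The coins need not be fair, and their distribution need not be known. It is enough to possess an integer that is hard to guess from the outcomes.

**Corollary 2** *In the binary case there are deterministic systems $f_1,f_2,\dots$ with the following property. Let a positive integer $\tau$ and a sequence $\omega$ have any joint distribution, and put $\pi=E\max_k\Pr(\tau=k\mid\omega)$. Then*
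$$\limsup_{n\to\infty}E\,\mathrm{cal}_n(f_\tau,\omega)\le\pi/2 .$$

*Proof.* Take the systems of Proposition 1(ii) with $V=1/2$. For each $K$, the expectation is at most $\pi\sup_\omega\sum_{k\le K}\mathrm{cal}_n(f_k,\omega)+\Pr(\tau>K)$. Let $n\to\infty$ and then $K\to\infty$. △

The factor $1/2$ is optimal, as Oakes' sequence for the most probable system shows.

In Theorem 3(iii) the limit in $n$ is taken for a fixed alphabet. The next theorem makes the number of steps independent of the alphabet as well.

**Theorem 4** *Let the alphabet $\{e_1,e_2,\dots\}$ be countably infinite, let the forecasts be finitely supported probability vectors, and let the norm be Euclidean. For every $K$ there is $n_0$ such that, for each $n\ge n_0$, some team satisfies*
$$\sum_{k=1}^K\mathrm{cal}_n(f_k,\omega)\le43\quad\text{for all }\omega .$$
*Its forecasts are supported on $e_1$ and the letters already observed, so the same $n_0$ serves every finite alphabet.*

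For the quadratic score the answer is exact for every set of outcomes, and it does not depend on $K$.

**Theorem 5** *Let $\rho$ be the radius of the smallest Euclidean ball containing the compact set $X\subset\mathbb R^d$. Then $V_K^{(2)}=\rho^2$ for every $K$. In particular, for an alphabet of $d$ letters the optimal asymptotic expected score with $r$ random bits is $(1-1/d)2^{-r}$.*

Balancing also preserves the rates of randomized algorithms, and it applies to losses other than calibration. Let $A$ be a finite set of moves, let $X$ be an alphabet of $d$ letters, and let $L:A^n\times X^n\to\mathbb R$ be a loss function. We say that $L$ has *bounded differences* if changing one move $a_i\in A$ changes $L$ by at most $1$. Its dependence on the outcomes is arbitrary.

Let $R(L)$ be the minimax expected loss in the usual game of randomized forecasting. At step $i$, Forecaster announces a distribution on $A$. Reality, knowing this distribution and all earlier moves, chooses $\omega_i$. Then $a_i$ is drawn.

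**Theorem 6** *Suppose that $L$ has bounded differences. For every $K$ there are $K$ deterministic strategies whose sequences of moves $a^{(1)},\dots,a^{(K)}$ on any $\omega\in X^n$ satisfy*
$$\frac1K\sum_{k=1}^KL(a^{(k)},\omega)\le R(L)+Cn\,\frac{\sigma(K,d)}K .$$
*For every $K$ and $d\ge2$ there are $n$, $A$ and such a loss $L$ for which the last term cannot be made smaller than $c_0n\sigma(K,d)/K$.*

Noarov [19] and Zou [28] proved that the minimax expected value of $n\,\mathrm{cal}_n$ in the binary case is $n^{\gamma+o(1)}$, with the same exponent $\gamma$ against adaptive Reality and against fixed sequences. A finite grid of forecasts suffices for the upper bound [28], and $0.58<\gamma<0.61$ by [19]. Apply Theorem 6 to $L=\frac n2\mathrm{cal}_n$ on this grid. Together with the inequality $T_K(n)\ge n/2$, this gives the following.

**Corollary 3** *In the binary case, uniformly in $K$,*
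$$\max\Big\{\frac n{2K},\,n^{\gamma-o(1)}\Big\}\le\frac{T_K(n)}K\le\frac{Cn}K+n^{\gamma+o(1)} .$$
*Hence, for a known horizon $n$, a total of $(1-\gamma+o(1))\log_2n$ random bits is necessary and sufficient for the optimal exponent on individual sequences.*

Finally, the lower bounds can be attained in the uniform way of [26], by one probabilistic algorithm against all computable teams. We call a system *computable* if it has rational values and is computed by an algorithm that always halts. We make no claim about running time.

**Theorem 7** *Consider the binary case, or a finite alphabet with the $\ell_1$ or the Euclidean norm. The team in Proposition 1(i) can be chosen computable. On the other hand, for every $\epsilon>0$ there is a probabilistic algorithm that, with probability at least $1-\epsilon$, outputs an infinite sequence $\omega$ such that*
$$\limsup_{n\to\infty}\sum_{k=1}^K\mathrm{cal}_n(f_k,\omega)\ge V_K$$
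*for all $K$ and all computable systems $f_1,\dots,f_K$.*

## 6 Proofs of Theorems 2–7

For the upper bounds, the team simulates Skeptics whose gains almost reach the calibration errors of its members, and then keeps their total gain small.

The first lemma is the gradient method of Zinkevich [27]. Its use for calibration is due to Abernethy, Bartlett and Hazan [1]. We write $\Pi_B$ for the Euclidean projection onto $B$.

**Lemma 1** *Let $B$ be a closed convex set containing $0$ in a Hilbert space. Suppose that the elements of $B$ and the vectors $z_1,\dots,z_m$, where $m\le n$, have length at most $M$. Put $u_1=0$ and $u_{i+1}=\Pi_B(u_i+z_i/\sqrt n)$. Then*
$$\sup_{u\in B}\Big\langle u,\sum_{i\le m}z_i\Big\rangle\le\sum_{i\le m}\langle u_i,z_i\rangle+M^2\sqrt n .$$

*Proof.* The projection does not increase the distance to $u\in B$. Hence
$$|u_{i+1}-u|^2\le|u_i-u|^2-\frac2{\sqrt n}\langle u-u_i,z_i\rangle+\frac{M^2}n .$$
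Sum over $i$ and use $|u_1-u|\le M$. △

Fix $\Delta>0$ and a finite set $G\subset Y$ such that every point of $Y$ is at distance less than $\Delta$ from $G$. For $p\in Y$, let $w_v(p)$, $v\in G$, be the probabilities proportional to $\max\{0,\Delta-\|p-v\|\}$. They are continuous in $p$.

The next lemma is the fixed point argument of [15, 25, 10], applied to the sum of the Skeptics' functions.

**Lemma 2** *Let $S_1,\dots,S_K:G\to\mathbb R^d$, and put $x_k(p)=\sum_vw_v(p)S_k(v)$. There is $p\in Y$ such that*
$$\Big\langle\sum_kx_k(p),\,y-p\Big\rangle\le0\quad\text{for all }y\in Y. \tag{4}$$

*Proof.* By Brouwer's theorem, the map $p\mapsto\Pi_Y(p+\sum_kx_k(p))$ has a fixed point. At this point, (4) is the inequality that characterizes the projection onto a convex set. △

*Proof of Theorem 2.* By Theorem 1 and (3), it remains to prove $V_K\le\lambda_K$. Fix the horizon $n$, and let $M$ bound the Euclidean lengths of the vectors in $B$ and in $Y-Y$. All forecasts will belong to $G$.

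For each $v\in G$, Skeptic $k$ runs a separate copy of the procedure of Lemma 1. This copy receives the vector $\omega_i-v$ at those steps $i$ at which $p_{k,i}=v$. Its current state is $S_{k,i}(v)$. By Lemma 1, whatever the team does,
$$n\,\mathrm{cal}_n(f_k,\omega)\le\sum_{i=1}^n\langle S_{k,i}(p_{k,i}),\omega_i-p_{k,i}\rangle+|G|M^2\sqrt n. \tag{5}$$

We define the move of the team at step $i$, writing $S_k$ for $S_{k,i}$. Take $p$ from Lemma 2 and put
$$U_k=\{S_k(v):w_v(p)>0\}.$$
Then $U_k\subset B$ and $x_k(p)\in\operatorname{conv}U_k$. Apply the definition of $\lambda_K$ with $c=p$. It gives points $v_1,\dots,v_K\in G$ with $\|v_k-p\|<\Delta$ such that
$$W=\sum_k\big(S_k(v_k)-x_k(p)\big)$$
satisfies $h_p(W)\le\lambda_K$. Member $k$ announces $p_{k,i}=v_k$.

By (4), for every $y\in Y$,
$$\sum_k\langle S_k(v_k),y-v_k\rangle=\langle W,y-p\rangle+\Big\langle\sum_kx_k(p),y-p\Big\rangle+\sum_k\langle S_k(v_k),p-v_k\rangle\le\lambda_K+K\Delta. \tag{6}$$

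By induction, all objects used at step $i$ depend only on $\omega_1,\dots,\omega_{i-1}$. So we have defined $K$ deterministic forecasting systems. By (5) and (6),
$$T_K(n)\le(\lambda_K+K\Delta)n+K|G|M^2\sqrt n .$$
Divide by $n$, let $n\to\infty$, and then let $\Delta\to0$. △

For the lower bound in Theorem 3(ii) we use a random matrix, as is customary in discrepancy theory.

**Lemma 3** *For an alphabet of $d$ letters and the $\ell_1$ norm, $\beta_K\ge c_0\sigma(K,d)$.*

*Proof.* Here $B=[-1,1]^d$. Let $c$ be the uniform distribution, so that $h_c(w)=\max_jw_j$ whenever the coordinates of $w$ sum to zero. The sets $U_k$ that we do not specify are equal to $\{0\}$.

The choice $U_1=\{\pm(e_1-e_2)\}$ gives $\beta_K\ge1$. Since $\sigma(K,d)\le\sqrt d$, this settles the case $d<22$.

For $d\ge22$ define the positive integers
$$m'=\min\{K,\lfloor d/22\rfloor\},\quad t=\min\Big\{m',\Big\lfloor\log_{11}\frac d{2m'}\Big\rfloor\Big\},\quad b=\lfloor m'/t\rfloor,\quad N=m'11^t .$$
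Then $tb\le m'\le K$ and $2N\le d$.

A sum $Z$ of $b$ independent random signs has $EZ^2=b$ and $EZ^4\le3b^2$. By the Paley–Zygmund inequality and symmetry,
$$\Pr(Z\ge\sqrt b/2)\ge3/32>1/11 .$$
Fix $s\in\{-1,1\}^{tb}$. Splitting the coordinates into $t$ blocks of length $b$, we see that a uniformly random sign vector has inner product at least $t\sqrt b/2$ with $s$ with probability at least $11^{-t}$. The probability that $N$ independent sign vectors all fail is at most $e^{-m'}$.

There are at most $2^{m'}$ vectors $s$. Hence some $N\times tb$ sign matrix has, for every $s$, a row whose inner product with $s$ is at least $t\sqrt b/2$. Append the negatives of its rows and $d-2N$ zero rows. The columns $z_1,\dots,z_{tb}$ of the resulting matrix lie in $B$ and have zero coordinate sums. The sets $U_k=\{\pm z_k\}$ show that
$$\beta_K\ge t\sqrt b/2\ge\sqrt{tm'/8}.$$

Let $m=\min\{K,d\}$. Then $m/44\le m'\le m$. Since $d/(2m')\ge11$, we also have $\lfloor\log_{11}(d/2m')\rfloor\ge\frac1{10}\ln(ed/m)$. Therefore $\sqrt{tm'}$ is at least a constant multiple of $\min\{m,g(K,d)\}=\sigma(K,d)$. △

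*Proof of Theorem 3.* (i) Let $o$ be the center of the ball, and let $m=\min\{K,d\}$. Take $c=o$, $U_k=\{\pm e_k\}$ for $k\le m$, and $U_k=\{0\}$ for the other $k$. This gives $\beta_K\ge\rho\sqrt m$.

To bound $\lambda_K$ we argue as in [2]. Let $c$, $U_k$ and $x_k$ be given. By the Shapley–Folkman lemma, we can change the points $x_k\in\operatorname{conv}U_k$ without changing their sum so that $x_k\in U_k$ for all but at most $d$ indices.

Choose independent random vectors $u_k\in U_k$ with means $x_k$, taking $u_k=x_k$ when $x_k\in U_k$. Then $W=\sum_k(u_k-x_k)$ satisfies $EW=0$ and $E|W|^2\le m$. Since
$$h_c(W)=\rho|W|+\langle W,o-c\rangle,$$
we get $Eh_c(W)\le\rho\sqrt m$. Thus $\lambda_K\le\rho\sqrt m$, and Theorem 2 gives (i).

(ii), (iii) For an alphabet, $h_c(w)\le2\|w\|_\infty$ for all $c\in Y$. By Proposition 3, $\lambda_K\le C\sigma(K,d)$ for the $\ell_1$ norm and $\lambda_K\le4\kappa$ for the Euclidean norm. The lower bound in (ii) is Lemma 3. For the lower bound in (iii), take the uniform $c$, $U_1=\{\pm(e_1-e_2)/\sqrt2\}$, and $U_k=\{0\}$ for $k>1$.

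(iv) Given $z_1,\dots,z_K$, put $u_k=(z_k,-z_k)/\sqrt2\in\mathbb R^{2d}$ and $U_k=\{\pm u_k\}$, and let $c$ be uniform. For any signs $s_k$,
$$h_c\Big(\sum_ks_ku_k\Big)=\frac1{\sqrt2}\Big\|\sum_ks_kz_k\Big\|_\infty .$$
The minimum of the left side over the signs is at most $\beta_K\le V_K$. △

The next two proofs use the updating formula for the sample variance, which was applied to calibration by Foster and Hart [11]. Let $z_1,\dots,z_H$ be vectors with mean $\bar z$. Let $a_h$ be the mean of $z_1,\dots,z_{h-1}$, with $a_1$ arbitrary. Then
$$H|\bar z|^2=\sum_{h=1}^H\Big(|z_h|^2-|z_h-a_h|^2+\frac1h|z_h-a_h|^2\Big). \tag{7}$$
Indeed, $a_{h+1}=a_h+(z_h-a_h)/h$, so the $h$th term equals $h|a_{h+1}|^2-(h-1)|a_h|^2$.

*Proof of Theorem 4.* We replace the grid by a list of forecasts whose length does not depend on the alphabet. This list comes from the tree construction of Peng [22] and Fishelson et al. [9].

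Fix integers $\ell,H\ge2$, and assume first that $H^\ell$ divides $n$. For $j=0,\dots,\ell$, divide $\{1,\dots,n\}$ into $H^j$ consecutive intervals of equal length, called the intervals of level $j$. Each interval of level $j<\ell$ consists of $H$ intervals of level $j+1$, its children.

Let $m_J$ be the mean outcome on an interval $J$. For $J$ of positive level, let $q_J$ be the mean of $m_{J'}$ over the earlier children $J'$ of the same parent. If there are none, put $q_J=e_1$. The vector $q_J$ is known when $J$ begins.

Put $A_j=\frac1n\sum|J|\,|m_J|^2\in[0,1]$, where the sum is over the intervals of level $j$. Apply (7) to the children of each interval of level $j-1$. Since $|m_J-q_J|^2\le2$, we obtain
$$\frac1n\sum_{J\text{ of level }j}|J|\,|m_J-q_J|^2\le A_j-A_{j-1}+\frac{2(1+\ln H)}H .$$

From now on, $J$ ranges over the intervals of positive level. Their number $N$ depends only on $\ell$ and $H$. Averaging over $j$ and using the Cauchy–Schwarz inequality, we get
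$$\frac1\ell\sum_J\Big|\sum_{i\in J}(\omega_i-q_J)\Big|\le\delta n,\qquad\text{where }\ \delta^2=\frac1\ell+\frac{2(1+\ln H)}H. \tag{8}$$

At step $i$, member $k$ chooses one of the $\ell$ intervals $J\ni i$ and announces $q_J$. Let $\xi_{k,i}(J)\in\{0,1\}$ be the indicator of this choice, and put
$$z_{k,i}(J)=\big(\xi_{k,i}(J)-1/\ell\big)(\omega_i-q_J).$$
For each pair $(k,J)$, run the procedure of Lemma 1 in the unit ball of $\ell_2$ on the vectors $z_{k,i}(J)$, $i\in J$. Its states $u_{k,i}(J)$ are finitely supported. By the triangle inequality, (8), and Lemma 1 with $M=\sqrt2$,
$$n\,\mathrm{cal}_n(f_k,\omega)\le\delta n+\sum_J\Big|\sum_{i\in J}z_{k,i}(J)\Big|\le\delta n+2N\sqrt n+\sum_{i=1}^n\sum_{J\ni i}\langle u_{k,i}(J),z_{k,i}(J)\rangle. \tag{9}$$

It remains to specify the choices at step $i$. Extend $u_{k,i}(J)$ to a vector $\hat u_k(J)$ by a zeroth coordinate equal to $\langle u_{k,i}(J),q_J\rangle$. Then $|\hat u_k(J)|\le\sqrt2$, and all these vectors lie in a finite-dimensional coordinate subspace. By Proposition 3, the members can choose their intervals so that
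$$W=\sum_k\sum_{J\ni i}\big(\xi_{k,i}(J)-1/\ell\big)\hat u_k(J)$$
satisfies $\|W\|_\infty\le2\sqrt2\kappa$. If the outcome is $\omega_i=e_a$, then
$$\sum_k\sum_{J\ni i}\langle u_{k,i}(J),z_{k,i}(J)\rangle=W_a-W_0\le4\sqrt2\kappa .$$

Summing (9) over $k$ gives
$$\sum_k\mathrm{cal}_n(f_k,\omega)\le4\sqrt2\kappa+K\delta+2KN/\sqrt n .$$
For general $n$, use this construction up to the last multiple of $H^\ell$ and announce $e_1$ afterwards. This adds at most $\sqrt2KH^\ell/n$. Since $4\sqrt2\kappa=24\sqrt\pi<42.6$, it suffices to choose $\ell$ and $H$ with $K\delta\le0.2$, and then to take $n_0$ large. △

*Proof of Theorem 5.* For each $p\in Y$, fix a point $y(p)\in X$ farthest from $p$. Then $|y(p)-p|\ge\rho$. If Reality always answers the forecast $p$ of the first member with $y(p)$, the score of this member is at least $\rho^2$. Hence $V_K^{(2)}\ge\rho^2$.

For the upper bound, use the grid $G$ for the Euclidean norm. Let $D$ be the diameter of $Y$, and let $o$ be the center of the smallest ball containing $X$.

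Define $S_{k,i}(v)$ as the mean of the vectors $\omega_j-v$ over the steps $j<i$ with $p_{k,j}=v$, and as $0$ if there are no such steps. Then $|S_{k,i}(v)|\le D$. Applying (7) for each $v$, we get
$$n\,\mathrm{cal}^{(2)}_n(f_k,\omega)\le\sum_{i=1}^n\Big(2\langle S_{k,i}(p_{k,i}),\omega_i-p_{k,i}\rangle-|S_{k,i}(p_{k,i})|^2\Big)+|G|D^2(1+\ln n). \tag{10}$$

At step $i$, write $S_k=S_{k,i}$ and take $p$ from Lemma 2. Consider any points $v_k$ with $w_{v_k}(p)>0$, and put $W=\sum_k(S_k(v_k)-x_k(p))$. For $y\in Y$ we have $2\langle W,y-o\rangle\le\rho^2+|W|^2$. Together with (4), this gives
$$\sum_k\big(2\langle S_k(v_k),y-v_k\rangle-|S_k(v_k)|^2\big)\le\rho^2+2KD\Delta+\Big[|W|^2+2\langle W,o-p\rangle-\sum_k|S_k(v_k)|^2\Big].$$

The expression in brackets does not depend on $y$. If the $v_k$ are drawn independently with the probabilities $w_v(p)$, then $EW=0$ and $E|W|^2\le\sum_kE|S_k(v_k)|^2$. So this expression has nonpositive expectation. The team announces the first tuple $v_1,\dots,v_K$, in a fixed order, for which it is nonpositive.

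By (10), $V_K^{(2)}\le\rho^2+2KD\Delta$. Let $\Delta\to0$. △

*Proof of Theorem 6.* For histories $h=(a_1,\omega_1,\dots,a_i,\omega_i)$, define the value of the remaining game by $\Phi_n=L$ and
$$\Phi_{i-1}(h)=\min_\mu\ \max_{y\in X}\ \sum_{a\in A}\mu(a)\Phi_i(h,a,y),$$
where $\mu$ ranges over the distributions on $A$. Then $\Phi_0=R(L)$. By backward induction, changing one of the moves $a_1,\dots,a_i$ changes $\Phi_i$ by at most $1$.

Before step $i$, let $h_k$ be the history formed by the moves of strategy $k$ and the common outcomes. Let $\mu_k$ attain the minimum at $h_k$. For $a\in A$, let $u_k(a)$ be the vector with the coordinates
$$\Phi_i(h_k,a,y)-\min_{a'\in A}\Phi_i(h_k,a',y),\qquad y\in X .$$
It belongs to $[0,1]^d$.

Apply Proposition 3 to the sets $\{u_k(a):a\in A\}$ and the points $x_k=\sum_a\mu_k(a)u_k(a)$. The subtracted minima cancel, and we obtain moves $a^{(k)}_i$ such that, for every $y\in X$,
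$$\sum_k\Phi_i(h_k,a^{(k)}_i,y)\le\sum_k\sum_a\mu_k(a)\Phi_i(h_k,a,y)+C\sigma(K,d)\le\sum_k\Phi_{i-1}(h_k)+C\sigma(K,d).$$
Iterating this inequality for $i=1,\dots,n$ proves the first assertion.

For the second assertion, take $L=\frac n4\mathrm{cal}_n$ with the $\ell_1$ norm. Changing one forecast removes a vector of norm at most $2$ from one of the sums $\sum_{i:p_i=p}(\omega_i-p)$ and adds such a vector to another. So $L$ has bounded differences.

By the theorem of Foster and Vohra [12] (see [10] for any finite alphabet), for every $\delta>0$ there are a finite set $A\subset Y$ and a horizon $n$ with $R(L)\le\delta n$. Take $\delta=V_K/(8K)$. Any $K$ strategies have, on some sequence, an average loss of at least
$$\frac{T_K(n)}{4K}\ge\frac{nV_K}{4K}\ge R(L)+\frac{nV_K}{8K}.$$
Theorem 3(ii) completes the proof. △

*Proof of Theorem 7.* The team of Proposition 1(i) is assembled in Appendix A from teams for the horizons $j=1,2,\dots$. The construction needs only that their cumulative errors total at most $T_K(j)+o(j)$.

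Suppose that every forecast $p$ is replaced by a point that depends only on $p$ and lies within $\Delta$ of it. By the triangle inequality, $\mathrm{cal}_j$ increases by at most $\Delta$. So for the horizon $j$ we may use only forecasts with denominator $j$. There are finitely many such teams, and one that is optimal among them to within $1$ can be found by exhaustive search. This proves the first assertion.

For the second, we use an effective form of the category argument of Belot [5]. A set of finite sequences is *dense* if every finite sequence has an extension in it. The following theorem goes back to Kurtz [16]; see Bienvenu and Porter [6]. For every $\epsilon>0$, some probabilistic algorithm outputs, with probability at least $1-\epsilon$, an infinite binary sequence having a prefix in every dense recursively enumerable set. The same holds for any finite alphabet, by mapping binary blocks of a fixed length onto the letters.

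Fix a computable team, a rational $t<V_K$ and a positive integer $m$. Consider the set of finite sequences $x$ of length $n\ge m$ with $\sum_k\mathrm{cal}_n(f_k,x)>t$. This set is recursively enumerable.

It is also dense. Given any $x$, apply the inequality $T_K(N)\ge NV_K$ to the systems $z\mapsto f_k(xz)$. We obtain a continuation $z$ of length $N$ on which their cumulative errors total at least $NV_K$. Including the steps of $x$ changes this total by an amount bounded independently of $N$. So $xz$ belongs to the set when $N$ is large.

The generated sequence has a prefix in all these sets, which proves the theorem. △

## A Proofs of Propositions 1 and 3

*Proof of Proposition 1.* By (1), the cumulative error over two consecutive blocks of steps is at most the sum of the cumulative errors over the blocks. Running one team after another therefore gives
$$T_K(n+n')\le T_K(n)+T_K(n').$$
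By Fekete's lemma, $T_K(n)/n$ converges to its infimum.

(i) Divide time into blocks of lengths $j=1,2,\dots$. In block $j$, start afresh a team for the horizon $j$ whose cumulative errors total at most $T_K(j)+o(j)=(V_K+o(1))j$. At time $n$, the unfinished block has length $O(\sqrt n)$ and contributes $O(K\sqrt n)$. So the total is at most $(V_K+o(1))n$, uniformly in $\omega$.

(ii) Choose $K_j\to\infty$ so slowly that $T_{K_j}(j)\le(V+o(1))j$. In block $j$, the systems $f_1,\dots,f_{K_j}$ follow a team that is optimal to within $1$, and the other systems announce a fixed point of $Y$. For a fixed $K$, all but finitely many blocks have $K_j\ge K$. Since errors are nonnegative, the estimate of part (i) applies with $V$ in place of $V_K$.

For the quadratic score, use (2) in place of (1). △

*Proof of Proposition 3.* Write each $x_k$ as a convex combination of the elements of $U_k$. There are only finitely many selections, so by continuity we may assume that all weights are dyadic rationals. We remove their binary digits one at a time, beginning with the last.

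Suppose that all weights are multiples of $2^{-j-1}$, where $j\ge0$. In each $U_k$, the number of elements whose weight is an odd multiple of $2^{-j-1}$ is even and at most $2^{j+1}$. Split these elements into pairs. There are at most $2^jK$ pairs $(u,u')$ in all, and each of them defines a vector $(u-u')/2\in B$.

Choose signs for these vectors so that the signed sum has seminorm at most $b_{2^jK}(B,N)$. Within each pair, transfer the weight $2^{-j-1}$ from one element to the other, in the direction given by the sign. The weights in each $U_k$ remain nonnegative, still sum to $1$, and become multiples of $2^{-j}$. The sum of the $K$ convex combinations moves by at most $2^{-j}b_{2^jK}(B,N)$.

After the step $j=0$, all weights are $0$ or $1$, and they define the required selection.

For the Euclidean ball, the series is at most $2\kappa$ by Proposition 2(ii). For the cube, Proposition 2(i) and the inequality $g(2^jK,d)\le2^{j/2}g(K,d)$ bound it by a constant multiple of $g(K,d)$. In addition, every selection satisfies $\|\sum_k(u_k-x_k)\|_\infty\le2K$. These two bounds give $C\sigma(K,d)$. △
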